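# MARKOVIAN COUPLING OF PRODUCT-FORM NETWORKS CAN REQUIRE EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

Transient expectations of a product-form network can be estimated by coupling the network with its stationary version. We study how fast this can be done by a Markovian coupling, meaning one in which neither copy anticipates the other. The model is an open network of $d$ processor-sharing stations on a regular graph, with phase-type service times and a fixed load and exit probability. Started empty, it can always be coupled in time $O(d)$. For exponential service, a Markovian coupling does this. For every other phase-type law and every load below one, we prove the opposite on random regular graphs of large fixed degree $D$, with exit probability $D^{-2}$. With probability exponentially close to one, any Markovian coupling leaves the queue lengths unequal at a positive fraction of the stations for a time exponential in $d$. This remains true when the copies are run at adaptively chosen speeds.

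## 1. INTRODUCTION

Glynn and Wong [9] proposed a way to use a known stationary distribution in a terminating simulation. One runs the process together with a stationary copy until they meet, and then replaces the rest of the run by its known mean. Their first motivating examples were the product-form networks of Kelly [13] and of Baskett, Chandy, Muntz, and Palacios [1]. Related constructions underlie empirically based coupling [19], unbiased estimation of equilibrium means [8], and coupling from the past [17].

The method begins to pay when the horizon exceeds the coupling time. Independent copies of a network with $d$ stations need a time exponential in $d$ to meet, and Glynn and Wong suggest using dependence to make the meeting earlier. The usual way to do so is to choose the joint law of the next transitions in light of the past of both copies. Such couplings are called Markovian, or co-adapted. This raises a basic question about the method. If a product-form network approaches its steady state quickly, does it have a fast Markovian coupling?

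We show that the answer is no, and that for processor-sharing networks with phase-type service the exponential law is the only exception. The service law has no effect on the stationary queue lengths, and for every service law the network converges in time $O(d)$. Yet any departure from the exponential law, however small, makes all Markovian couplings exponentially slow on suitable graphs of bounded degree with a small exit probability. On these graphs no Markovian coupling improves on independent sampling, except in the constant in the exponent.

The closest earlier result is that of Kumar and Ramesh [14]. They proved that Markovian couplings of the rapidly mixing Jerrum–Sinclair chain take exponential time on a specially constructed graph. Burdzy and Kendall [6] gave chains whose convergence rate is attained by no Markovian coupling. The growth of a discrepancy between coupled systems is known in physics as damage spreading [3]. Hinrichsen, Weitz, and Domany [12] asked whether it occurs under all implementations of a given dynamics, and studied this numerically for a cellular automaton. For queueing networks, monotonicity has led to convergence rates [7] and perfect samplers [4]. We know of no earlier exponential lower bound on all Markovian couplings of a rapidly mixing queueing network.

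Section 2 describes the model and states the theorem. Section 3 constructs the fast couplings by standard arguments. Sections 4–6 prove the lower bound, which is the main contribution. Section 4 shows that disagreements rarely cancel on a sparse graph, using the unique-neighbor property familiar from expander codes [18] and sparse recovery [2]. Section 5 shows that nonexponential service makes disagreements multiply, and Section 6 completes the proof. Section 7 gives the consequences for simulation and describes the limits of the result.

## 2. THE MODEL AND THE MAIN RESULT

Place a unit-speed processor-sharing station at each vertex of a simple $D$-regular graph with $d$ vertices, and fix $\rho,q\in(0,1)$. Customers enter each station from outside in a Poisson stream of rate $\rho q$. After service, a customer exits with probability $q$ and otherwise moves to a uniformly chosen neighbor. Service requirements are independent with law $G$. We assume throughout:

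**A1.** $G$ is a phase-type law on $(0,\infty)$ with mean 1.

Every station then has load $\rho$. To obtain a Markov process, we attach a *phase* to each customer in either of two standard ways.

1. The phase is the service attained so far on the current visit. It starts at $o=0$.
2. The phase is the state of a finite Markov chain whose absorption time has law $G$. The chain starts from a fixed state $o$, from which all its states can be reached, as in a Coxian representation.

Our results hold for both descriptions. Let $r(k)$ be the completion rate in phase $k$, and let $\mathcal G$ be the generator of the phase motion at unit speed, excluding completion. Let $\bar G_k$ and $\mu(k)$ be the tail function and the mean of the remaining requirement, and put $\bar G=\bar G_o$. Then

$$(\mathcal G-r)\mu=-1,\qquad (\mathcal G-r)\bar G_\cdot(b)=\partial_b\bar G_\cdot(b). \tag{2.1}$$

The functions $r$ and $\mu$ are bounded, and we set $r^*=\sup r$. In the first description they are also Lipschitz. Indeed, they are averages under the conditional law of a finite chain given survival, and that law has a bounded derivative.

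The state $z$ of a station is a finite multiset of phases. Write $n(z)$ for its size, and set

$$h(z)=\frac1{n(z)}\sum_{k\in z}r(k),\qquad w(z)=\sum_{k\in z}\mu(k),$$

with $h(\emptyset)=0$. These are the departure rate and the expected workload. In network state $x$, the arrival rate at station $j$ is

$$\lambda_j(x)=\rho q+\frac{1-q}{D}\sum_{l\sim j}h(x_l).$$

By Eq. (2.1), $w(x_j)$ has drift $\lambda_j(x)-\mathbf 1(x_j\ne\emptyset)$.

The stationary distribution $\pi$ has product form [1, 13]. Under $\pi$, the stations are independent, and each holds $m$ customers with probability $(1-\rho)\rho^m$. Given $m$, the phases are independent with law $M$, the expected occupation measure of one service. In particular, $E_\pi h(x_j)=\rho$.

Let $X'$ be the network started from a fixed state, and let $X^*$ be a stationary version. To include shift-couplings, we allow the two to run at different speeds:

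$$Y(t)=X'\Big(\int_0^t u(a)\,da\Big),\qquad Z(t)=X^*\Big(\int_0^t v(a)\,da\Big).$$

The couplings of interest are those satisfying the following assumption.

**A2.** The pair $(Y,Z)$ is adapted to a filtration in which

1. $u$ and $v$ are predictable, take values in $[0,1]$, and satisfy $\max(u,v)=1$;
2. each possible jump of $Y$ has intensity $u$ times its rate in the model;
3. each possible jump of $Z$ has intensity $v$ times its rate in the model.

When $u=v=1$, we call the coupling *Markovian*. The rule for pairing jumps may depend on the entire joint history and may use unlimited computation.

*Example 1:* The independent coupling is Markovian.

*Example 2:* In the second description, write the uniformized chain as a recursion driven by i.i.d. variables. Drive both copies with the same variables and the same clock. This use of common random numbers, considered in [9, Sect. 6], is Markovian for every choice of recursion.

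*Example 3:* Hold $X'$ at its initial state and run $X^*$ until it reaches that state. This shift-coupling from [9, Sect. 5] satisfies A2 with $u=0$ and $v=1$.

Call the graph *sparse* if every set of $p\le d/D^4$ vertices spans at most $3p/2$ edges. Lemma 1 shows that almost all regular graphs of large fixed degree are sparse. For a coupling of $X'$ and $X^*$, let $T$ be the time from which they agree.

**THEOREM 1.** *Assume A1, and fix $\rho\in(0,1)$ and a description of the phases.*

*(a) There are $c_0,C_0>0$ such that, on every regular graph and for every $q$, the network started empty can be coupled with $X^*$ so that*

$$P(T>t)\le \exp(C_0d-c_0qt),\qquad t\ge0. \tag{2.2}$$

*(b) If $G$ is exponential, described by attained service or by a single phase, then a Markovian coupling satisfies Eq. (2.2).*

*(c) Suppose that $G$ is not exponential. For every sufficiently large $D$ there is $c_D>0$ with the following property. Let $q=D^{-2}$, let the graph be sparse, and let $d$ be sufficiently large. Then, for every fixed initial state of $X'$ and every coupling satisfying A2,*

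$$P\Big(\#\{j:n(Y_j(t))\ne n(Z_j(t))\}\ge c_Dd\ \text{ for all }t\le e^{c_Dd}\Big)\ge1-e^{-c_Dd}. \tag{2.3}$$

Note that Eq. (2.3) concerns the queue lengths themselves. Giving up on matching the phases does not help.

## 3. COUPLINGS THAT ARE FAST

We first bound the spectral gap by comparison with isolated stations. For results of this type on Jackson networks and zero-range processes, see [15, 11].

Use a finite representation of $G$, with phase transition rates $\tau_{kl}$ and with $M_k>0$ for all $k$. In this section the starting phase may be random. Let $\nabla_{jk}f(x)$ be the change in $f$ when a customer in phase $k$ is added at station $j$. If $z$ contains $z_k$ customers in phase $k$, the marginal of $\pi$ satisfies

$$\pi(z+k)\,\frac{z_k+1}{n(z)+1}=\rho M_k\pi(z).$$

Retaining only phase changes and exits in the Dirichlet form $\mathcal E$ of the network gives

$$\mathcal E(f)\ge\frac\rho2\sum_jE_\pi\Big[\sum_{k\ne l}M_k\tau_{kl}(\nabla_{jk}f-\nabla_{jl}f)^2+q\sum_kM_kr(k)(\nabla_{jk}f)^2\Big].$$

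Every phase leads to completion, so the quadratic form in brackets is positive definite. It is at least $c_Gq\sum_kM_k(\nabla_{jk}f)^2$, where $c_G>0$ depends only on the representation.

For a function $f$ of one station, put $f_m=f(\{\xi_1,\dots,\xi_m\})$, where the $\xi_i$ are independent with law $M$. In $L^2$ norm,

$$\rho^{m/2}\|f_m-f_0\|\le\sum_{i<m}\rho^{(m-i)/2}\,\rho^{i/2}\|f_{i+1}-f_i\|.$$

Young's convolution inequality now bounds $E_\pi(f-f(\emptyset))^2$, and hence the variance. Since the stations are independent, the Efron–Stein inequality extends the bound to functions of the network:

$$\operatorname{var}_\pi f\le\frac{\rho}{(1-\sqrt\rho)^2}\sum_{j,k}M_kE_\pi(\nabla_{jk}f)^2.$$

Thus $\mathcal E(f)\ge\gamma\operatorname{var}_\pi f$, where $\gamma=c_Gq(1-\sqrt\rho)^2/2$ does not depend on the graph. The semigroup therefore contracts centered functions in $L^2(\pi)$ at rate $\gamma$. The empty state has mass $(1-\rho)^d$, so the network started empty satisfies

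$$|Ef(X'(t))-E_\pi f|\le(1-\rho)^{-d/2}e^{-\gamma t}(\operatorname{var}_\pi f)^{1/2}. \tag{3.1}$$

If $f$ vanishes on a set of mass $p$, then $\operatorname{var}_\pi f\ge pE_\pi f^2$. The semigroup killed on that set has norm at most $e^{-\gamma pt}$. In particular,

$$P\big(\text{some station of }X^*\text{ is busy throughout }[t,2t]\big)\le de^{-\gamma(1-\rho)t}. \tag{3.2}$$

*Proof of Theorem 1(a):* By the maximal coupling theorem [10], two versions of a discrete-time chain can be made to agree from a time $T_0$ on, with $P(T_0>m)$ equal to their total variation distance at time $m$. Apply this at integer times. Fill in the paths with bridges, using common bridges after $T_0$. Equation (3.1) gives Eq. (2.2) in the second description.

To recover attained services, draw their initial values conditionally on the phases. At each transition, choose the affected customer uniformly among those in the relevant phase, making common choices at stations where the copies agree. After $T_0$, each station agrees completely from the next time it empties. Equation (3.2) then gives Eq. (2.2) in the first description. ∎

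*Proof of Theorem 1(b):* Use common external arrivals and one common rate-1 clock at each station. When a clock rings, draw one routing decision, and move a uniformly chosen customer in each copy where the station is busy. Choose the same customer if the station states agree. This coupling is Markovian and keeps every queue of $X'$ at most as long as that of $X^*$. The probability that the queue lengths differ at time $t$ is thus at most the difference between the expected total populations. Apply Eq. (3.1) to the total population, and then Eq. (3.2). ∎

The killing bound also applies to two independent copies, killed when both are empty. It shows that the independent coupling has $ET=e^{O(d)}$ for fixed $q$. Hence the time scale in Eq. (2.3) has the right order in the exponent.

## 4. DISAGREEMENTS RARELY CANCEL

The idea behind Theorem 1(c) is as follows. A station with an extra customer in one copy can get rid of it, but only by sending it to a neighbor, apart from rare exits. On a sparse graph that neighbor was nearly always in agreement. So the number of disagreeing stations can hardly decrease, and any mechanism that creates new disagreements will make it grow.

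For a vertex set $W$, call an edge meeting $W$ *private* if its other endpoint lies outside $W$ and has only one neighbor in $W$. Call the remaining edges meeting $W$ *crowded*.

**LEMMA 1.** *For fixed $D\ge2000$, a uniform $D$-regular graph is sparse with probability tending to one as $d\to\infty$. In a sparse graph, a set $W$ with $|W|\le d/D^5$ has at most $6|W|$ crowded edges.*

*Proof:* Consider the pairing model. Let $p\le d/D^4$ and $m=\lceil3p/2\rceil$. A given set of $p$ vertices spans at least $m$ edges with probability at most

$$\binom{Dp}{m}\Big(\frac{2p}d\Big)^m\le\Big(\frac{4Dp}d\Big)^{3p/2}.$$

The expected number of such sets is at most $(8eD^{3/2}\sqrt{p/d})^p\le2^{-p}$. The sum over $p$ tends to zero by dominated convergence. For fixed $D$, the pairing is simple with probability bounded away from zero, and is then uniform [5]. This proves the first claim.

Let $W'$ be the set of outside vertices with at least two neighbors in $W$. Let $e_0$ count the edges within $W$, and $e_1$ those from $W$ to $W'$. Then $|W'|\le e_1/2$ and $|W\cup W'|\le d/D^4$. Sparsity gives $e_0+e_1\le\frac32(|W|+e_1/2)$, so $e_0+e_1\le6|W|$. ∎

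Through Section 6 we assume the hypotheses of Theorem 1(c). Positive constants $c,C$ may change from line to line. They depend on $G$, its description, and $\rho$, but not on $D$, $d$, or the coupling. We take $D$ large in terms of them.

A *joint jump* consists of one jump in one copy, or simultaneous jumps in both. Joint jumps have intensities, since their compensators are dominated by those in A2. For a bounded function $F$ of $(Y,Z)$ that is Lipschitz in time between jumps, let $\mathcal DF$ be its drift. This is its time derivative plus the sum of its possible increments weighted by their intensities, so $F-\int\mathcal DF\,dt$ is a martingale. The total jump intensity at any one station is at most $C$.

Set

$$\Delta_j=n(Y_j)-n(Z_j),\qquad S=\{j:\Delta_j\ne0\},\qquad s=|S|,\qquad\delta=|u-v|.$$

The differences between the departure intensities and between the arrival intensities are

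$$A_j=uh(Y_j)-vh(Z_j),$$

$$I_j=u\lambda_j(Y)-v\lambda_j(Z)=(u-v)\rho q+\frac{1-q}D\sum_{l\sim j}A_l. \tag{4.1}$$

An arrival or departure at $j$ is *unmatched* if the other copy has no simultaneous event of the same kind at $j$. A joint jump contains at most two unmatched events at a station. If it contains two, they move $\Delta_j$ in the same direction.

Let $\theta_j$ be the total intensity of unmatched events at $j$, so that $\theta_j\ge|A_j|+|I_j|$. For $i\in S$, let $U_i$ be the intensity of the *widening* events: unmatched arrivals to the longer queue and unmatched departures from the shorter one. The unmatched arrival intensities of the two copies differ by $I_i$, and one of them is at most $U_i$. Thus unmatched arrivals at $i$ have intensity at most $2U_i+|I_i|$. Treating arrivals and departures together gives

$$\theta_i\le2U_i+|A_i|+|I_i|. \tag{4.2}$$

Put

$$\Theta=\sum_j\theta_j,\qquad U=\sum_{i\in S}U_i,\qquad B=\sum_{i\in S}|A_i|,\qquad R=\frac{\Theta+s}D.$$

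The quantity $R$ will absorb the error terms. We estimate drifts at times when

$$s\le D^{-8}d. \tag{4.3}$$

Summing Eq. (4.1) over $j$, and then using Eq. (4.3), gives

$$\delta\rho qd\le\Theta,\qquad \delta Ds\le C\Theta/D. \tag{4.4}$$

**LEMMA 2.** *Under Eq. (4.3), we have $\sum_{i\in S}|I_i|\le CR$. Moreover, there is $\Gamma\ge0$ such that*

$$\mathcal Ds\ge\Gamma-CR,\qquad U\le2\Gamma+CR,\qquad\Theta\le C(\Gamma+B+R). \tag{4.5}$$

*Proof:* The private edges of $S$ have distinct outer endpoints, there are at most $6s$ crowded edges, and $|A_l|\le\min(\theta_l,r^*)$. Hence

$$\sum_{i\in S}\sum_{l\sim i}|A_l|\le\Theta+12r^*s.$$

The first claim follows from Eqs. (4.1) and (4.4).

Call a joint jump *exceptional* if, in either copy, it moves a customer along a crowded edge, or it is an external arrival or an exit at a station in or adjacent to $S$. Exceptional jumps have total intensity at most $Cs/D+CqDs\le CR$.

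Consider any other joint jump. Suppose it changes $\Delta$ at $p$ stations in $S$ and at $p'$ stations outside $S$. We claim that $p'\ge p$. Each of the at most two customer moves touches $S$ at most once, so $p\le2$.

If $p=2$, the moves use private edges of distinct stations. Their outer endpoints are distinct, and each is touched by only one move. Thus $p'=2$.

If $p=1$, one move uses a private edge, with outer endpoint $j$, say. If $\Delta_j$ changes, the claim holds. Otherwise the other move also touches $j$, so it is neither an external arrival nor an exit. Then $\sum_l\Delta_l$ is unchanged, and $\Delta$ must change at some station outside $S$. This proves the claim.

Suppose that widening events occur at $p''$ of the $p$ stations. These stations remain in $S$, so the increment $g$ of $s$ satisfies

$$g\ge p'-p+p''\ge p''.$$

Let $\Gamma$ be the sum of $g$ over nonexceptional jumps, weighted by intensity. The first two inequalities in Eq. (4.5) follow. Since $p'\le g+p$, we also have

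$$\sum_{j\notin S}\theta_j\le2\Gamma+2\sum_{i\in S}\theta_i+CR.$$

Together with Eq. (4.2) and the bounds already proved, this gives the third. ∎

## 5. NONEXPONENTIAL SERVICE MULTIPLIES DISAGREEMENTS

Suppose that an extra customer joins an empty station and that a further customer later arrives in both copies. If $G$ is not exponential, the extra customer can make the next departure less likely to occur by a given time. The shorter queue must then sometimes have the first departure, which is a widening event. We express this through a function of the two station states.

The argument needs some regularity, which we ask only of the stationary copy. Call station $i$ *regular* if

1. at least $(1-\rho)D/2$ of its neighbors are empty in $Z$;
2. $\rho/2\le\lambda_i(Z)\le(1+\rho)/2$;
3. $n(Z_i)\le D^{1/4}$.

Let $N_i$ be the indicator that $i$ is not regular, and put $N=\sum_{i\in S}N_i$.

Let $\Lambda=1+r^*$, which bounds every arrival rate. For a nonempty station state $z$, set

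$$F_z(b)=\prod_{k\in z}\bar G_k\big(b/n(z)\big).$$

This is the probability of no departure within time $b$ when there are no arrivals. For station states with $n(x)=1$ and $n(y)=2$, define

$$\varphi(x,y)=\int_0^\infty e^{-\Lambda b}\big(F_y(b)-F_x(b)\big)_+\,db. \tag{5.1}$$

Put $f(k)=\varphi(\{o\},\{k,o\})$. Let $\xi$ be the phase process of a customer served at unit speed, and let $\zeta$ be its completion time. Define

$$\varphi(\emptyset,\{k\})=\frac\rho2\,E_k\int_0^\zeta e^{-\Lambda a}f(\xi(a))\,da. \tag{5.2}$$

Extend $\varphi$ by symmetry, and set it to zero on all other pairs. Then $0\le\varphi\le1$. Write $\varphi_j=\varphi(Y_j,Z_j)$, which vanishes for $j\notin S$.

**LEMMA 3.** *The constant $\kappa=\varphi(\emptyset,\{o\})$ is positive. For each $i\in S$,*

$$\mathcal D\varphi_i\ge-C\big(U_i+|I_i|+\delta+N_i\big). \tag{5.3}$$

*Proof:* By Jensen's inequality,

$$E_o[f(\xi(a));\zeta>a]\ge\int_0^\infty e^{-\Lambda b}\big(\bar G(a+b/2)\bar G(b/2)-\bar G(a)\bar G(b)\big)_+\,db.$$

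If $\kappa=0$, continuity forces the integrand to vanish for all $a,b$. With $H=-\log\bar G$, this says that

$$H(2b)-H(b)\le H(a+b)-H(a),\qquad a,b\ge0.$$

Dividing by $b$ and letting $b\downarrow0$ gives $H'(a)\ge H'(0)$. Taking $a=0$ gives $H(2b)\le2H(b)$, and repeated halving then gives $H(b)\le bH'(0)$. Thus $H$ is linear and $G$ is exponential, contrary to assumption.

For Eq. (5.3), let $x$ be the shorter queue at $i$ and $y$ the longer. The drift is nonnegative unless their lengths are $(1,2)$ or $(0,1)$.

*Lengths $(1,2)$.* First compute the drift of Eq. (5.1) under modified rules: a departure from a copy replaces its function $F$ by zero, and an arrival leaves its $F$ unchanged. By Eq. (2.1), $F_x(b)$ then has drift $\partial_bF_x(b)$ times the speed of its copy, and likewise for $y$. These drifts do not depend on how jumps are paired. Convexity of the positive part bounds the modified drift below by

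$$\int_0^\infty e^{-\Lambda b}\,\mathbf 1(F_y>F_x)\,\partial_b(F_y-F_x)\,db-C\delta=\Lambda\varphi_i-C\delta.$$

Here we integrated by parts and used $F_x(0)=F_y(0)$.

Now compare the true and modified values after a jump. They agree if there is no arrival or departure at $i$. If $y$ has a departure, the modified value is zero, and the true value is no smaller. Matched arrivals lose $\varphi_i$, at intensity at most $\Lambda$. Every remaining jump contains an unmatched departure from $x$ or an unmatched arrival. Such jumps lose at most 1, at intensity at most $3U_i+|I_i|$. This proves Eq. (5.3) in this case.

*Lengths $(0,1)$.* Write $y=\{k\}$. By Eq. (5.2),

$$(\mathcal G-r)\varphi(\emptyset,\{\cdot\})=\Lambda\varphi(\emptyset,\{\cdot\})-\tfrac\rho2f.$$

Let $m\le\Lambda$ be the intensity of matched arrivals at $i$. Each such arrival replaces $\varphi_i$ by $f(k)$. Therefore

$$\mathcal D\varphi_i\ge(\Lambda-m)\varphi_i+(m-\rho/2)f(k)-C(U_i+|I_i|+\delta).$$

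At a regular station, $m\ge\rho/2-\delta-2U_i-|I_i|$. At any other station, the second term is at least $-1$. This proves Eq. (5.3). ∎

Thus a coupling can reduce $\varphi$ only by paying in widening events, up to error terms. We next show that $\varphi$ is continually replenished.

**LEMMA 4.** *Under Eq. (4.3), for a constant $\varepsilon\in(0,1/4]$ not depending on $D$,*

$$\mathcal D\Big(s+\varepsilon\sum_j\varphi_j\Big)\ge c\Theta-C(R+N). \tag{5.4}$$

*Proof:* Let $J$ consist of the stations outside $S$ that are empty in $Z$ and have exactly one neighbor in $S$. Denote that neighbor by $i(j)$. A station $j\in J$ is also empty in $Y$, so an unmatched arrival raises $\varphi_j$ from 0 to $\kappa$. Hence $\mathcal D\varphi_j\ge\kappa|I_j|$. At all other stations outside $S$, the drift of $\varphi_j$ is nonnegative.

By Eq. (4.1),

$$\sum_{j\in J}|I_j|\ge\frac{1-q}D\Big(\sum_{j\in J}|A_{i(j)}|-\sum_{j\in J}\ \sum_{l\sim j,\ l\notin S}|A_l|\Big)-\delta Ds. \tag{5.5}$$

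A neighbor of $i\in S$ that is empty in $Z$ belongs to $J$ unless the edge is crowded. The first sum in parentheses is therefore at least

$$\tfrac12(1-\rho)D(B-r^*N)-12r^*s.$$

The second sum arises because stations with equal queue lengths may still have different departure intensities. For $a>0$, let $V_a=\{l\notin S:|A_l|>a\}$, and let $e_a$ count the edges between $V_a$ and $J$. These sets are disjoint, because $A_j=0$ on $J$.

If $|V_a|\le D^2s$, Lemma 1 applies to $S\cup V_a$. Every edge counted by $e_a$ is crowded for this set, so $e_a\le6(s+|V_a|)$. If $|V_a|>D^2s$, the same bound follows from $e_a\le D|J|\le D^2s$. The second sum thus equals

$$\int_0^{r^*}e_a\,da\le6(r^*s+\Theta).$$

Equations (5.5) and (4.4) now give $\sum_{j\in J}|I_j|\ge cB-C(R+N)$. Add Eq. (5.3) over $i\in S$ and apply Lemma 2 to obtain

$$\mathcal D\sum_j\varphi_j\ge cB-C(\Gamma+R+N).$$

For small enough $\varepsilon$, the left side of Eq. (5.4) is at least $\Gamma/2+\varepsilon cB-C(R+N)$. The last inequality in Eq. (4.5) finishes the proof. ∎

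## 6. THE EXPONENTIAL LOWER BOUND

The gain in Eq. (5.4) is proportional to $\Theta$, whereas the error contains $s/D$. A coupling might therefore try to keep most disagreeing stations free of unmatched events. A second correction term rules this out.

Put $K=\sqrt D$ and $K'=4K\sup\mu$. Let $\tilde w=\min(w,K')$ and $\tilde n=\min(n,K')$. Let $\chi$ be zero on $[0,\rho/8]$, one on $[\rho/4,\infty)$, and linear in between. Set $\psi_j=0$ for $j\notin S$. For $i\in S$, define

$$K'\psi_i=\begin{cases}-\tilde w(\text{the longer of }Y_i,Z_i),&|\Delta_i|\le K,\\[2pt]-\chi(h(Y_i))\,\tilde w(Z_i)+\big(1-\chi(h(Y_i))\big)\,\tilde n(Z_i),&|\Delta_i|>K.\end{cases}$$

Then $|\psi_j|\le1$ for all $j$.

**LEMMA 5.** *Under Eq. (4.3), $\ \mathcal D\sum_j\psi_j\ge cs/K-C(\Theta+N)$.*

*Proof:* The formula defining $\psi_j$ can switch only when $\Delta_j$ changes, which requires an unmatched event. At a total cost of $2\Theta$, we may compute each drift with the current formula held fixed. Each irregular station in $S$ contributes at least $-C$.

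Let $i\in S$ be regular. The truncations are then inactive, both now and after one jump. We show that

$$\mathcal D(K'\psi_i)\ge c-C(\theta_i+\delta). \tag{6.1}$$

Suppose first that $|\Delta_i|\le K$. The longer queue is busy, runs at speed at least $1-\delta$, and has arrival intensity at most $(1+\rho)/2+|I_i|$. Its workload has drift at most $-(1-\rho)/2+\theta_i+\delta$. This gives Eq. (6.1).

Suppose next that $|\Delta_i|>K$. Regularity forces $n(Y_i)>K$. The average $h(Y_i)$ then has jumps of size at most $C/K$ and derivative at most $C/K$ in absolute value. Since $n(Z_i)\le D^{1/4}$, changes in $\chi(h(Y_i))$ contribute at least $-CD^{-1/4}$ to the drift. It remains to bound the two terms that $\chi$ averages.

If $\chi>0$, then $h(Y_i)>\rho/8$. When $Z_i$ is empty, this implies $\theta_i\ge(1-\delta)\rho/8$. Hence

$$-\mathcal Dw(Z_i)\ge\frac{1-\rho}2-\delta-\mathbf 1(Z_i=\emptyset)\ge\frac{1-\rho}2-C(\theta_i+\delta).$$

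If $\chi<1$, then $h(Y_i)<\rho/4$, and

$$\mathcal Dn(Z_i)=v\lambda_i(Z)-uh(Y_i)+A_i\ge\frac\rho4-\delta-\theta_i.$$

For large $D$, this proves Eq. (6.1). Divide by $K'$, sum over the regular stations in $S$, and use Eq. (4.4). ∎

*Proof of Theorem 1(c):* Define

$$\Phi=s+\varepsilon\sum_j\varphi_j+\eta\sum_j\psi_j,$$

where $\eta\in(0,1/4]$ is a small constant not depending on $D$. Then $s/2\le\Phi\le2s$. Under Eq. (4.3), Lemmas 4 and 5 give

$$\mathcal D\Phi\ge c\Big(\Theta+\frac sK\Big)-C\,\frac{\Theta+s}D-CN.$$

Since $K=\sqrt D$, for large $D$ this implies

$$\mathcal D\Phi\ge c\,\frac{\Theta+s}K-CN.$$

The jumps of $\Phi$ are bounded by a constant. They occur only at joint jumps that contain an unmatched event or touch $S$, and these have intensity at most $C(\Theta+s)$. Taking $\beta$ to be a small constant multiple of $1/K$, we obtain

$$\mathcal De^{-\beta\Phi}\le e^{-\beta\Phi}\big[-\beta\mathcal D\Phi+C\beta^2(\Theta+s)\big]\le\beta e^{-\beta\Phi}\Big[CN-c\,\frac{\Theta+s}K\Big]. \tag{6.2}$$

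Call a network state *atypical* if more than $D^{-10}d$ of its stations are irregular. Under $\pi$, Hoeffding's inequality and the geometric tail show that a given station is irregular with probability at most $Ce^{-cD^{1/4}}\le D^{-10}/2$. The stations are independent, and changing one affects the regularity of at most $D+1$ stations. The bounded differences inequality [16] gives

$$\pi(\text{atypical})\le\exp\Big(-\frac{d}{2D^{20}(D+1)^2}\Big). \tag{6.3}$$

Let $\ell=D^{-8}d/8$. If $\ell<\Phi\le4\ell$, then $\ell/2<s\le D^{-8}d$, so Eq. (6.2) applies. For large $D$, its right side is nonpositive in each of two cases:

1. $Z$ is not atypical, since then $N\le16s/D^2$;
2. $v<1/2$, since then Eq. (4.4) gives $\Theta\ge\rho D^6s/2$, while $N\le s$.

The remaining case occupies little time. A change of variables and the stationarity of $X^*$ give

$$E\int_0^t\mathbf 1\big(v(a)\ge\tfrac12,\ Z(a)\text{ atypical}\big)\,da\le2t\,\pi(\text{atypical}).$$

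Let $\sigma$ be the first time that $\Phi\le\ell$. Before $\sigma$, the process $e^{-\beta(\Phi-\ell)}$ always has drift at most $Cd$. When $\Phi>4\ell$, its drift is at most $Cde^{-3\beta\ell}$. At time $\sigma$ the process is at least 1. Optional stopping on the event $\{\Phi(0)\ge4\ell\}$ therefore yields

$$P(\sigma\le t)\le P(\Phi(0)<4\ell)+e^{-3\beta\ell}+Cdt\big(e^{-3\beta\ell}+\pi(\text{atypical})\big). \tag{6.4}$$

A stationary queue length differs from any fixed integer with probability at least $\rho$. Since $X'(0)$ is fixed, $s(0)$ stochastically dominates a binomial variable with parameters $d$ and $\rho$. So $P(\Phi(0)<4\ell)\le e^{-cd}$.

For fixed $D$, Eqs. (6.3) and (6.4) now show that $P(\sigma\le e^{c_Dd})\le e^{-c_Dd}$ when $c_D$ is small enough and $d$ is large. Before $\sigma$ we have $s>D^{-8}d/16$. Taking also $c_D\le D^{-8}/16$ proves Eq. (2.3). ∎

## 7. CONSEQUENCES FOR COUPLING-BASED ESTIMATORS

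Consider the network of Theorem 1(c), started empty, and suppose that we want the mean queue length at station $j$ at time $t$. The estimator of [9] averages replicates of

$$W_j(t)=\frac\rho{1-\rho}+n(X_j'(t))-n(X_j^*(t)).$$

Following [9], we measure its cost by the product of variance and expected work, and we count work as simulated time:

$$\sigma_j^2(t)=E[T\wedge t]\,\operatorname{var}W_j(t).$$

The corresponding quantity for the naive estimator is $t\operatorname{var}n(X_j'(t))$.

**COROLLARY 1.** *In this setting, there are $c_1,C_1>0$, independent of $d$ and $t$, such that for $C_1d\le t\le e^{c_Dd}$:*

1. *the naive estimator has cost at most $C_1t$;*
2. *every Markovian coupling has $d^{-1}\sum_j\sigma_j^2(t)\ge c_1t$;*
3. *the coupling of Theorem 1(a) has $\sigma_j^2(t)\le e^{-c_1t}$.*

*Proof:* Apply Eq. (3.1) to powers of $n(x_j)$. For $t\ge C_1d$, the first four moments of $n(X_j'(t))$ are within $e^{-d}$ of their stationary values. This proves the first assertion and shows that $|E\Delta_j(t)|\le e^{-d}$.

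For a Markovian coupling, Eq. (2.3) gives $E[T\wedge t]\ge t/2$ and $\sum_jE\Delta_j(t)^2\ge c_Dd/2$. This proves the second assertion.

For the coupling of Theorem 1(a), $ET=O(d)$. By the Cauchy–Schwarz inequality, $\operatorname{var}W_j(t)$ is at most a constant times $P(T>t)^{1/2}$. Equation (2.2) gives the third assertion. ∎

Thus, over an exponentially long range of horizons, Markovian coupling gains at most a constant factor over naive simulation, on average across stations. On nearly all of this range the quantity being estimated is already exponentially close to its known limit. Equation (2.3) also shows that a shift-coupling satisfying A2 needs exponential time to bring the two copies to a common state.

The result has limits. The fast coupling in Theorem 1(a) is an existence result, and we do not give an efficient way to generate it. The lower bound requires a large degree, which we have not tried to optimize. It also does not cover couplings that violate A2. Examples are those in which one copy reveals routing decisions or service requirements that the other will use later, and those that couple whole blocks of time at once. Theorem 1 shows that some anticipation is necessary if these networks are to be coupled efficiently.
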